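# Dimension-free information Gamma calculus: Non-reversible stochastic differential equations with rough drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relative Fisher information along Langevin dynamics perturbed by a vector field $\gamma$ that preserves the invariant distribution $e^{-U}$. The information Gamma calculus of Feng and Li bounds its dissipation without differentiating $\gamma$, at the cost of a dimensional factor and a term containing $\nabla U$. We show that both can be removed. If $\nabla^2U\succeq\kappa\mathbb I$ and $\gamma$ is bounded and measurable, the Fisher information contracts at the rate $2(\kappa-C\|\gamma\|_\infty^2)$, with $C$ universal. We also derive a dimension-free curvature tensor, and decay at the full log-Sobolev rate for bounded perturbations of any size. Examples show that the loss in the rate and the decay prefactor have optimal order.

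## 1. Introduction

The relative Fisher information is the basic Lyapunov functional of the entropy method [BE, BGL]. It also serves as an error measure in sampling [CW, EF, Wi]. Consider the stochastic differential equation (SDE)
$$dX_t=-\big(\nabla U(X_t)+\gamma(X_t)\big)dt+\sqrt2\,dB_t,\qquad \nabla\cdot(\pi\gamma)=0,$$
in dimension $d$, where $\pi=e^{-U}$ is the invariant distribution.

When $\gamma=0$, the Bakry–Émery condition $\nabla^2U\succeq\kappa\mathbb I$ makes the Fisher information contract by the factor $e^{-2\kappa t}$. When $\gamma\ne0$, the same conclusion follows from a lower bound on the Arnold–Carlen tensor [AC, ACJ, FJ]
$$\mathfrak R_{\rm AC}=\nabla^2U-\operatorname{sym}\nabla\gamma .$$
Feng and Li [FL1] found a second tensor, which contains no derivative of $\gamma$:
$$\mathfrak R=\nabla^2U-\frac{2d-3}{8}\,\gamma\otimes\gamma-\frac18|\gamma|^2\,\mathbb I-\operatorname{sym}(\gamma\otimes\nabla U).\tag{1}$$
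It loses a term of order $d|\gamma|^2$ and a term of order $|\gamma||\nabla U|$. The second is typically unbounded, even for a Gaussian $\pi$ and a bounded $\gamma$.

We ask whether these two losses reflect the behavior of the SDE. No pointwise argument can remove them, since (1) is the exact result of completing a square. We prove that they nevertheless disappear after integration. The worst loss in the Bakry–Émery rate is of order $\|\gamma\|_\infty^2$, uniformly in the dimension and the potential. The proof uses the constraint $\nabla\cdot(\pi\gamma)=0$ non-locally, through a pressure that solves a nonlinear elliptic equation.

Information Gamma calculus has since been extended to degenerate and time-inhomogeneous SDEs [FL2, FZL], again through pointwise tensors. For constant $U$, derivative-free bounds also follow from the inequalities between $\int|\nabla^2\sqrt p|^2$ and $\int p|\nabla^2\log p|^2$ in [GST, JM, CGK], whose constants must grow with $d$. For the quadratic entropy, a dimension-free bound in terms of the maximal speed is elementary; compare [MD]. To our knowledge, no such bound was known for the Fisher information, even on the flat torus.

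Section 2 states the results. Sections 3 and 4 prove the dissipation bound and its tensor form. Section 5 contains examples and proves optimality. Approximation arguments are in the appendix.

## 2. Main result

### 2.1. Notations

Let $\Omega$ be a smooth compact convex domain in $\mathbb R^d$, a flat torus, or $\mathbb R^d$. Let $\pi=e^{-U}$ be a probability density, where $U$ is smooth and
$$\nabla^2U\succeq\kappa\mathbb I\quad\text{for some }\kappa\in\mathbb R .$$
If $\Omega=\mathbb R^d$, we also assume $\int|\nabla U|^2\pi<\infty$. We omit $dx$ in integrals. We write $|\cdot|$ for Euclidean and Frobenius norms, and $a_\pm=\max(\pm a,0)$. The letters $c,C$ denote positive universal constants.

A bounded measurable field $\gamma$ is *admissible* if
$$\int(\gamma,\nabla\varphi)\,\pi=0\tag{2}$$
for every compactly supported Lipschitz function $\varphi$ on $\Omega$. By density, (2) then holds for all $\varphi\in W^{1,2}(\pi)$. For a smooth field, it means that $\nabla\cdot(\pi\gamma)=0$ and that $\gamma$ is tangent to $\partial\Omega$.

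We allow $\gamma=\gamma_t$ to depend measurably on time, with each $\gamma_t$ admissible and $|\gamma_t|\le M$. Let $L=\Delta-(\nabla U,\nabla)$, with Neumann boundary conditions. In terms of $h_t=p_t/\pi$, the Fokker–Planck equation is
$$\partial_th_t=Lh_t+(\gamma_t,\nabla h_t).\tag{3}$$
For $h_0\in L^2(\pi)$ it has a unique variational solution, by Lions' theorem. Testing with $1$ and with $(h-a)_\pm$, and using (2), gives conservation of mass and the maximum principle. The solution operators therefore extend to contractions of $L^1(\pi)$, which defines $p_t$ for every initial density.

Denote
$$\mathcal I(p\|\pi)=\int\Big|\nabla\log\frac p\pi\Big|^2p=4\int|\nabla\sqrt h|^2\pi,\qquad \mathrm D_{\rm KL}(p\|\pi)=\int p\log\frac p\pi ,$$
where $\mathcal I=\infty$ if $\sqrt h\notin W^{1,2}(\pi)$. The functional $\mathcal I$ is lower semicontinuous in $L^1$.

### 2.2. Main results

**Theorem 1** (Dimension-free Fisher information dissipation). *Let $\lambda=\kappa-10^4M^2$. For every initial density and every $t\ge0$,*
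$$\mathcal I(p_t\|\pi)\le e^{-2\lambda t}\,\mathcal I(p_0\|\pi).$$

For large $M$ the number $\lambda$ is negative, but the theorem still implies decay.

**Corollary 2.** *Suppose that $\pi$ satisfies the log-Sobolev inequality $\mathrm D_{\rm KL}\le\frac1{2\rho}\mathcal I$, for instance with $\rho=\kappa>0$. Then, for every $M$ and every $t>0$,*
$$\mathcal I(p_t\|\pi)\le3\Big(\frac1t+2\rho+2\lambda_-\Big)e^{-2\rho t}\,\mathrm D_{\rm KL}(p_0\|\pi).$$

For convex potentials, the size of $\gamma$ can also be compared with the curvature at each point.

**Theorem 3** (Dimension-free tensor). *There is a universal constant $C_0$ with the following property. Let $U$ be convex, let $0<\theta\le1$, and put*
$$\mathfrak R_\theta(t,x)=(1-\theta)\nabla^2U(x)-\frac{C_0}{\theta}|\gamma_t(x)|^2\,\mathbb I .$$
*If $\mathfrak R_\theta\succeq\mu\mathbb I$ almost everywhere, then $\mathcal I(p_t\|\pi)\le e^{-2\mu t}\mathcal I(p_0\|\pi)$.*

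*Remark 1* (Optimality). Section 5 shows that the order $M^2$ cannot be improved in Theorem 1 or in Corollary 2. The constant $10^4$ is not optimized, and (1) can give better numerical values when $d$ and $\nabla U$ are moderate.

*Remark 2* (Comparison with the Feng–Li tensor). The operators of [FL1] are
$$\Gamma_2(f,f)=|\nabla^2f|^2+\nabla^2U(\nabla f,\nabla f),\qquad\Gamma_{\mathcal I}(f,f)=Lf\,(\gamma,\nabla f)-\nabla^2f(\gamma,\nabla f).$$
Minimizing their sum over $\nabla^2f$, with $\nabla f$ fixed, gives exactly $\mathfrak R(\nabla f,\nabla f)$. The signs in (1) follow this computation and the example in [FL1]; the displayed definition there has the opposite sign on the correction. For constant $U$ and $d\ge2$, the smallest eigenvalue of (1) is $-\frac{d-1}4|\gamma|^2$.

*Remark 3* (Comparison with gradient perturbations). The Bakry–Émery bound has no such stability under bounded gradient perturbations. On $\mathbb R$, let $U'(x)=x+\varepsilon\sin\omega x$ and $p=\mathcal N(m,\omega^{-2})$ with $\cos\omega m=-1$. For $f=\log(p/\pi)$, the ratio $\int\Gamma_2(f,f)p\big/\mathcal I(p\|\pi)$ tends to $1-\varepsilon\omega e^{-1/2}$ as $m\to\infty$. For fixed $\varepsilon>0$, this is unbounded below.

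## 3. Proof of Theorem 1

### 3.1. Motivation

For a positive density $p=h\pi$, denote
$$f=\log h,\qquad s=|\nabla f|,\qquad H=|\nabla^2f|,\qquad V=Lf+\tfrac12s^2=\frac{2L\sqrt h}{\sqrt h}.$$
The field $\gamma$ enters the dissipation through $\int V(\gamma,\nabla f)p$. The function $V$ itself admits no dimension-free bound. Indeed, $\int Vp=-\mathcal I/2$. For a $d$-fold product density on the torus, $\int V^2p$ is therefore of order $d^2$, while $\int\Gamma_2(f,f)p$ is of order $d$.

Our argument has three steps.

- We first subtract from $V+\kappa f$ a pressure whose gradient is controlled in $L^{4/3}$. This handles the region where $s$ is large.
- We then treat the region where $s$ is small by a linear Hodge decomposition.
- We finally choose the threshold between the regions and apply Gronwall's inequality.

### 3.2. Dissipation of relative Fisher information

Let $D$ be the domain of $L$ in $L^2(\pi)$. Call $h$ *regular* if $h\in D$, $\int h\pi=1$, and $h$ lies between two positive constants. For such $h$, write $\mathcal I=\mathcal I(p\|\pi)$ and
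$$\mathcal J=\int V\,Lh\;\pi,\qquad\mathcal B=\int V(\gamma,\nabla f)\,p .$$
Let $\mathcal A$ be the class of smooth regular $h$. If $\Omega=\mathbb R^d$, we also require its elements to be constant outside a compact set. The next lemma is proved in the appendix.

**Lemma 4.** *(i) Every regular $h$ can be approximated by elements of $\mathcal A$, with convergence of $\mathcal I$, $\mathcal J$ and $\mathcal B$.*

*(ii) Suppose that $h_0\in W^{1,2}(\pi)$ lies between two positive constants. Then $\mathrm D_{\rm KL}$ and $\mathcal I$ are absolutely continuous along (3). For almost every $t$, $h_t$ is regular and*
$$\frac d{dt}\mathrm D_{\rm KL}=-\mathcal I,\qquad\frac d{dt}\mathcal I=-2(\mathcal J+\mathcal B).$$

For $h\in\mathcal A$, taking $\varphi=s^2h$ in (2) gives $\mathcal B=\int\Gamma_{\mathcal I}(f,f)p$. By (7) below, $\mathcal J$ equals $\int\Gamma_2(f,f)p$ plus a nonnegative boundary term. Our main estimate is the following.

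**Proposition 5.** *For $h\in\mathcal A$ and admissible $\gamma$ with $|\gamma|\le M$,*
$$|\mathcal B|\le200\,M\sqrt{\mathcal I}\,\sqrt{\mathcal J-\kappa\mathcal I}.$$

Until its proof is complete, $\Omega$ is compact and $h\in\mathcal A$ is nonconstant. The case of $\mathbb R^d$ is deduced in the appendix. We write $\|\cdot\|$, $\|\cdot\|_4$ and $\|\cdot\|_\pi$ for the norms of $L^2(p)$, $L^4(p)$ and $L^2(\pi)$.

For $m\in\{\pi,p\}$, put $\delta_mX=m^{-1}\nabla\cdot(mX)$. Let $\nu$ be the outer normal of $\partial\Omega$ and $\mathrm{II}\succeq0$ its second fundamental form. For smooth fields $X,Y$ tangent to $\partial\Omega$, define
$$\mathcal K_m(X,Y)=\int(\nabla^2U-\kappa\mathbb I)(X,Y)\,m+\int_{\partial\Omega}\mathrm{II}(X,Y)\,m,$$
$$\mathcal H_m(X,Y)=\int\operatorname{tr}(\nabla X\nabla Y)\,m+\mathcal K_m(X,Y).$$
The form $\mathcal K_m$ is nonnegative.

**Lemma 6.** *For smooth tangent fields $X,Y$,*
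$$\mathcal H_\pi(X,Y)=\int\big[\delta_\pi X\,\delta_\pi Y-\kappa(X,Y)\big]\pi,\tag{4}$$
$$\mathcal H_p(X,Y)=\int\big[\delta_pX\,\delta_pY-\kappa(X,Y)+\nabla^2f(X,Y)\big]p,\tag{5}$$
$$\mathcal H_p(\nabla f,Y)=\int(V+\kappa f)\,\delta_pY\;p.\tag{6}$$

*Proof.* Identities (4) and (5) are the weighted Bochner–Reilly formula. They follow by integrating
$$\delta_m\big(X\delta_mY-(X\cdot\nabla)Y\big)=\delta_mX\,\delta_mY-\operatorname{tr}(\nabla X\nabla Y)+\nabla^2\log m\,(X,Y)$$
against $m$, since $-((X\cdot\nabla)Y,\nu)=\mathrm{II}(X,Y)$ on $\partial\Omega$. For (6), take $X=\nabla f$ in (5). Use $\delta_p\nabla f=V+\frac12s^2$ and $\nabla^2f\,\nabla f=\frac12\nabla s^2$, and integrate by parts. ∎

Taking $Y=\nabla f$ in (6), we obtain
$$N^2:=\mathcal J-\kappa\mathcal I=\|H\|^2+\mathcal K_p(\nabla f,\nabla f)>0.\tag{7}$$
If $\kappa>0$, applying (4) to gradients of eigenfunctions gives the Poincaré inequality $\kappa\operatorname{Var}_\pi v\le\|\nabla v\|_\pi^2$.

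For a Lipschitz function $a$, we define $\delta_p(a\gamma)=(\gamma,\nabla a+a\nabla f)$. By (2),
$$\int\varphi\,\delta_p(a\gamma)\,p=-\int(a\gamma,\nabla\varphi)\,p\qquad\text{for Lipschitz }\varphi.\tag{8}$$

### 3.3. A nonlinear pressure

**Lemma 7.** *Let $k>0$ with $k\ge-\kappa$. There are a smooth function $Q$ and a smooth field $Z$ such that*
$$\nabla Q=(k+|Z|^2)Z,\qquad\|V+\kappa f-Q\|^2+k\|Z\|^2+\|Z\|_4^4\le2N^2.\tag{9}$$
*Consequently, if $X=a\gamma$ with $a$ Lipschitz, then*
$$\Big|\int(V+\kappa f)\,\delta_pX\;p\Big|\le2N\Big(\|\delta_pX\|+\sqrt{\kappa_-}\,\|X\|+\sqrt N\,\|X\|_4\Big).\tag{10}$$

*Proof.* Let $F(z)=\frac k2|z|^2+\frac14|z|^4$, and let $F^*$ be its Legendre transform. Let $Q\in W^{1,4/3}\cap L^2$ minimize the convex functional
$$\int\Big[\tfrac12(Q-V-\kappa f)^2+F^*(\nabla Q)\Big]p .$$
Truncation shows that $|Q|\le\sup|V+\kappa f|$. With $Z=\nabla F^*(\nabla Q)$, we have $\nabla Q=(k+|Z|^2)Z$, and the Euler–Lagrange equation is
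$$\delta_pZ=Q-V-\kappa f,\qquad(Z,\nu)=0.$$

We use the following case of [Li, Theorem 2] and its interior counterpart. Suppose that $A$ is smooth, that $\nabla A(\xi)$ is symmetric with eigenvalues comparable to $(1+|\xi|)^{\alpha}$ for some $\alpha>-1$, and that $b$ is bounded. Then bounded weak solutions of $\nabla\cdot(pA(\nabla Q))=b$ with zero conormal data belong to $C^{1,\beta}$ up to the boundary, for some $\beta>0$. Here $A=\nabla F^*$ and $\alpha=-2/3$. Our equation is then uniformly elliptic with $\partial_\nu Q=0$, so $Q$ is smooth by Schauder theory. Only this qualitative conclusion is used.

Put $E=\|\delta_pZ\|^2+k\|Z\|^2+\|Z\|_4^4$. By (6),
$$\mathcal H_p(\nabla f,Z)=\int(Q-\delta_pZ)\,\delta_pZ\;p=-E.$$
By (5) and $H|Z|^2\le|Z|^4+\frac14H^2$,
$$\mathcal H_p(Z,Z)\le E+\tfrac14N^2.$$

We next use an algebraic observation from the regularity theory of stress fields; see [CM] and [GM, Lemma 3.1]. We have $\nabla Z=\nabla^2F(Z)^{-1}\nabla^2Q$. The eigenvalues $a_i$ of $\nabla^2F(Z)^{-1}$ satisfy $a_i/a_j\le3$. In its eigenbasis,
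$$|\operatorname{sym}\nabla Z|^2=\sum_{i,j}\frac{(a_i+a_j)^2}4(\partial_{ij}Q)^2\le\frac43\sum_{i,j}a_ia_j(\partial_{ij}Q)^2=\frac43\operatorname{tr}(\nabla Z\nabla Z).$$
Since $\nabla^2f$ is symmetric, Cauchy–Schwarz and (7) give
$$E^2\le N^2\big(\|\operatorname{sym}\nabla Z\|^2+\mathcal K_p(Z,Z)\big)\le\tfrac43N^2\big(E+\tfrac14N^2\big).$$
Hence $E\le2N^2$, which is (9).

Finally, (8) gives
$$\int(V+\kappa f)\,\delta_pX\;p=\int(V+\kappa f-Q)\,\delta_pX\;p-\int(k+|Z|^2)(Z,X)\,p .$$
Apply Hölder's inequality and (9), and let $k\downarrow\kappa_-$. ∎

### 3.4. The region of small gradients

For a smooth tangent field $Y$, denote $\mathcal E(Y)^2=\|\nabla Y\|_\pi^2+\mathcal K_\pi(Y,Y)$. By (4),
$$\|\delta_\pi Y\|_\pi^2\le\mathcal E(Y)^2+\kappa\|Y\|_\pi^2.\tag{11}$$

**Lemma 8.** *For every smooth tangent field $Y$,*
$$\Big|\int\delta_\pi Y\,(\gamma,Y)\,\pi\Big|\le2M\,\mathcal E(Y)\,\|Y\|_\pi .$$

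*Proof.* For $\kappa\le0$, this follows from (11). Let $\kappa>0$. Solve the Neumann problem $Lv=\delta_\pi Y$ with $\int v\pi=0$, and put $Y'=Y-\nabla v$. Then $\delta_\pi Y'=0$ and
$$\kappa\|v\|_\pi^2\le\|\nabla v\|_\pi^2\le\|Y\|_\pi^2.$$

Put $w=Lv+\kappa v$ and solve $L\phi=w$. By (4), $\mathcal E(\nabla\phi)\le\|w\|_\pi$ and
$$\|w\|_\pi^2=\mathcal H_\pi(Y,\nabla\phi)\le\mathcal E(Y)\,\mathcal E(\nabla\phi).$$
Thus $\|w\|_\pi\le\mathcal E(Y)$. The matrices $\nabla Y'$ and $\nabla Y$ have the same skew part, so (4) also gives
$$\kappa\|Y'\|_\pi^2=-\mathcal H_\pi(Y',Y')\le\|\operatorname{skew}\nabla Y\|_\pi^2\le\mathcal E(Y)^2.$$
By (2), $\int v(\gamma,\nabla v)\pi=0$. Therefore
$$\int\delta_\pi Y\,(\gamma,Y)\,\pi=\int w(\gamma,Y)\,\pi-\kappa\int v(\gamma,Y')\,\pi,$$
and each term is at most $M\mathcal E(Y)\|Y\|_\pi$ in absolute value. ∎

Fix a smooth $\eta:[0,\infty)\to[0,1]$ with $\eta=1$ on $[0,1]$, $\eta=0$ on $[2,\infty)$ and $|\eta'|\le2$. Denote
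$$R^2=\max\Big(\frac{N^2}{\mathcal I},\frac{|\kappa|}{16}\Big),\qquad\chi=\eta(s/R),\qquad u=\sqrt h,\qquad Y=\chi u\nabla f.$$
Since $|\nabla s|\le H$, we have
$$|\nabla\chi|\le\frac{2H}R\mathbf 1_{\{R<s<2R\}},\qquad s|\nabla\chi|\le4H,\qquad\|Y\|_\pi^2\le\mathcal I .\tag{12}$$

**Lemma 9.** *(i) $\|V\mathbf 1_{\{s\le2R\}}\|\le13R\sqrt{\mathcal I}$.*

*(ii) If $\kappa\le0$ or $\mathcal I<N$, then $\mathcal E(Y)^2\le122N^2$.*

*Proof.* Put $T=\|\chi s^2\|$, so that $T\le2R\|Y\|_\pi$. Differentiation and (12) give $|\nabla Y|\le u(5H+\frac12\chi s^2)$. Also $\mathcal K_\pi(Y,Y)\le\mathcal K_p(\nabla f,\nabla f)$. Hence
$$\mathcal E(Y)^2\le50N^2+\tfrac12T^2.\tag{13}$$

(i) We have $\delta_\pi Y=u\big(\chi V+(\nabla\chi,\nabla f)\big)$. By (11)–(13),
$$\|\chi V\|\le4N+\big(50N^2+2R^2\mathcal I+|\kappa|\mathcal I\big)^{1/2}.$$
This estimate holds for any value of the threshold. Apply it with $2R$ in place of $R$, and use $N^2\le R^2\mathcal I$ and $|\kappa|\le16R^2$. The resulting constant is $4+\sqrt{74}<13$.

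(ii) By (13), it suffices to prove $T\le12N$. If $R^2=N^2/\mathcal I$, then $T\le2N$. We may therefore assume $R^2=|\kappa|/16$.

If $\kappa<0$, then (11) and (13) give
$$T^2\le\tfrac14|\kappa|\,\|Y\|_\pi^2\le\tfrac14\big(50N^2+\tfrac12T^2\big),$$
so $T\le4N$.

Let $\kappa>0$ and $\mathcal I<N$. Then $\mathcal I<N^2/\mathcal I\le\kappa/16$. The Poincaré inequality gives $\operatorname{Var}_\pi u\le\mathcal I/(4\kappa)\le1/64$. Since $\int u^2\pi=1$, we get $\int u\pi\ge7/8$, and Chebyshev's inequality gives $\int_{\{u<1/2\}}\pi\le1/9$.

Consider $w=\chi s^2u$, for which $\|w\|_\pi=T$. Splitting the integral at $u=1/2$ yields
$$\int w\,\pi\le2\mathcal I+\tfrac13T.$$
By (12), $|\nabla w|\le12RHu+Rw$. Since $R=\sqrt\kappa/4$, the Poincaré inequality gives $(\operatorname{Var}_\pi w)^{1/2}\le3N+\frac14T$. Adding the two bounds, we obtain $T\le5N+\frac7{12}T$. ∎

### 3.5. Main proof

*Proof of Proposition 5.* Suppose first that $\kappa>0$ and $\mathcal I\ge N$. By (8) and (2), $\int f\,\delta_p\gamma\;p=0$. So (10) with $X=\gamma$ gives
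$$|\mathcal B|\le2MN\big(\sqrt{\mathcal I}+\sqrt N\big)\le4MN\sqrt{\mathcal I}.$$

In all other cases, Lemma 9(ii) applies. Take $X=(1-\chi^2)\gamma$, so that
$$(\gamma,\nabla f)=\delta_pX+(\gamma,\nabla\chi^2)+\chi^2(\gamma,\nabla f).$$
Using (8) first with $\varphi=f$ and then with $\varphi=1$, we find
$$-\int f\,\delta_pX\;p=\int(X,\nabla f)\,p=\int(\gamma,\nabla\chi^2)\,p .$$
Therefore
$$\mathcal B=\int(V+\kappa f)\,\delta_pX\;p+\int(V+\kappa)(\gamma,\nabla\chi^2)\,p+\int\chi^2V(\gamma,\nabla f)\,p=:\mathcal B_1+\mathcal B_2+\mathcal B_3 .$$

The field $X$ vanishes outside $\{s>R\}$, and this set has $p$-measure at most $\mathcal I/R^2$. By (12) and the choice of $R$,
$$\|\delta_pX\|\le5M\sqrt{\mathcal I},\qquad\sqrt{|\kappa|}\,\|X\|\le4M\sqrt{\mathcal I},\qquad\sqrt N\,\|X\|_4\le M\sqrt{\mathcal I}.$$
Thus (10) gives $|\mathcal B_1|\le20MN\sqrt{\mathcal I}$.

By (12) and Lemma 9(i),
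$$|\mathcal B_2|\le\Big(13R\sqrt{\mathcal I}+|\kappa|\frac{\sqrt{\mathcal I}}R\Big)\frac{4MN}R\le116\,MN\sqrt{\mathcal I}.$$

Finally,
$$\mathcal B_3=\int\delta_\pi Y\,(\gamma,Y)\,\pi-\int\chi(\nabla\chi,\nabla f)(\gamma,\nabla f)\,p .$$
Lemmas 8 and 9(ii), together with (12), give $|\mathcal B_3|\le(2\sqrt{122}+4)MN\sqrt{\mathcal I}$. The three constants add up to less than $200$. ∎

*Proof of Theorem 1.* For $h\in\mathcal A$, Proposition 5 gives
$$\mathcal J+\mathcal B\ge\kappa\mathcal I+N^2-200MN\sqrt{\mathcal I}\ge\lambda\mathcal I .$$
By Lemma 4(i), the bound $\mathcal J+\mathcal B\ge\lambda\mathcal I$ extends to all regular $h$. Lemma 4(ii) and Gronwall's inequality prove the theorem for the initial data considered there.

For general $h_0$ with finite Fisher information, truncate it to $[1/n,n]$ and normalize. These data converge in $L^1(\pi)$, and their Fisher information has upper limit at most $\mathcal I(p_0\|\pi)$. We conclude by $L^1$ contraction and lower semicontinuity. ∎

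*Proof of Corollary 2.* Truncating $h_0$, normalizing and applying $e^{\varepsilon L}$ reduces the proof, in the same way, to the data of Lemma 4(ii). Put $a=2\lambda_-$ and $\tau=\min(t,\frac1{2\rho})$. Applying Theorem 1 from each time $t'\in[t-\tau,t]$, we obtain
$$\mathrm D_{\rm KL}(p_{t-\tau}\|\pi)\ge\int_{t-\tau}^t\mathcal I(p_{t'}\|\pi)\,dt'\ge\mathcal I(p_t\|\pi)\int_0^\tau e^{-ar}dr\ge\frac{\tau}{1+a\tau}\,\mathcal I(p_t\|\pi).$$
By the log-Sobolev inequality, the left side is at most $e^{-2\rho(t-\tau)}\mathrm D_{\rm KL}(p_0\|\pi)$. It remains to use $e^{2\rho\tau}\le3$ and $1/\tau\le1/t+2\rho$. ∎

## 4. Dimension-free tensor

To prove Theorem 3, we modify the pressure so that its gradient carries a factor $s$.

**Lemma 10.** *Let $U$ be convex and $h\in\mathcal A$. There is a Lipschitz function $P$, vanishing near $\{s=0\}$, such that*
$$\|V-P\|^2+\int_{\{s>0\}}\frac{|\nabla P|^2}{s^2}\,p\le C\mathcal J .$$

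*Proof.* We may assume that $h$ is nonconstant. If $\Omega=\mathbb R^d$, we work on a ball whose interior contains the support of $\nabla f$, and extend $P$ by zero. This is legitimate because the statement is unchanged when $p$ and $\pi$ are multiplied by constants.

Take $\kappa=0$, so that $N^2=\mathcal J$. Apply Lemma 7 with $k=N^2/\mathcal I$, and put
$$G^2=H^2+ks^2+(V-Q)^2+k|Z|^2+|Z|^4 .$$
Then $\|G\|\le2N$.

**Claim:** $\|(|Q|-2s^2)_+\|\le CN$.

*Proof of Claim.* Let $\psi=(1-s^2/|Q|)_+$, with $\psi=0$ where $Q=0$. Put $\tau=|Q|\psi^2$ and $\phi=Q\psi^4$. Then $\phi$ is Lipschitz, and
$$Q\phi=\tau^2,\quad|\phi|\le\tau,\quad s^2|\phi|\le\tau^2,\quad\psi^2s^2\le\tau,\quad|\nabla\phi|\le4\psi^3\big(|\nabla Q|+2sH\big).$$
Since $V=\delta_p\nabla f-\frac12s^2$,
$$\begin{aligned}\int\tau^2p&=\int\Big[(Q-V)\phi-\tfrac12s^2\phi-(\nabla f,\nabla\phi)\Big]p\\&\le\int\Big[\tfrac12\tau^2+9\tau G+4\tau^{1/2}G^{3/2}+4G^2\Big]p .\end{aligned}$$
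Young's inequality gives $\|\tau\|\le CN$. The claim follows because $(|Q|-2s^2)_+\le\tau$. ∎

Put $g=\max(-2s^2,\min(Q,2s^2))$. By the claim,
$$\|V-g\|\le CN,\qquad|g|\le2s^2,\qquad|\nabla g|\le G^{3/2}+\sqrt k\,G+4sG.\tag{14}$$

We now smooth $g$ at the length scale $1/s$. The use of the semigroup at a level-dependent scale is inspired by [Le].

Fix a Lipschitz function $\zeta\ge0$ that vanishes outside $(\frac12,2)$ and satisfies $\sum_{r\in2^{\mathbb Z}}\zeta(y/r)^2=1$ for $y>0$. Put $\zeta_r=\zeta(s/r)$ and $S_r=\{r/2<s<2r\}$. Each point lies in at most two sets $S_r$, and $|\nabla\zeta_r|\le Cr^{-1}G\mathbf 1_{S_r}$ almost everywhere.

For $r^2<k$, put $P_r=0$. For $r^2\ge k$, let $g_r$ be the truncation of $g$ at $\pm8r^2$, so that $g_r=g$ on $S_r$. Define
$$P_r=\int_0^\infty4r^2e^{-4r^2t}e^{tL}g_r\,dt .$$
In both cases, denote
$$X_r=\frac{\nabla P_r}{4r^2},\qquad e_r^2=\zeta_r^2\big((P_r-g)^2+4r^2|X_r|^2\big).$$

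By convexity of $U$ and $\Omega$, the function $2t|\nabla e^{tL}g_r|^2+(e^{tL}g_r)^2$ is a subsolution for $\partial_t-L$ with nonpositive normal derivative. The maximum principle gives $|\nabla e^{tL}g_r|\le8r^2/\sqrt{2t}$. Hence
$$|P_r|\le8r^2,\qquad|X_r|\le8r.\tag{15}$$

We show that
$$\int e_r^2\,p\le C\int_{S_r}G^2p.\tag{16}$$
If $r^2<k$, then $e_r\le2s^2\le4\sqrt k\,s\le4G$ on $S_r$. If $r^2\ge k$, then $X_r$ is tangent and $\delta_\pi X_r=P_r-g_r$. Multiplying this equation by $\zeta_r^2(P_r-g)p$ and integrating by parts gives
$$\int e_r^2\,p=\int\Big[\zeta_r^2(X_r,\nabla g)-2\zeta_r(P_r-g)(X_r,\nabla\zeta_r)-\zeta_r^2(P_r-g)(X_r,\nabla f)\Big]p .$$
The integrand vanishes almost everywhere outside $S_r$. On $S_r$ we bound its terms as follows.

- By (15), $\zeta_r|X_r|^2\le4e_r$. With (14), the first term is at most $2e_r^{1/2}G^{3/2}+Ce_rG$.
- Since $|P_r-g|\le16r^2$, the second is at most $Ce_rG$.
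- Since $s\le2r$, the third is at most $\frac12e_r^2$.

Young's inequality proves (16).

Put $P=\sum_r\zeta_r^2P_r$, which is a finite sum, and $e^2=\sum_re_r^2$. Then $\|e\|\le CN$ by (16). Moreover, $|P-g|\le e$, and (15) gives $|\nabla P|\le Cs(e+G)$. Together with (14), this proves the lemma. ∎

*Proof of Theorem 3.* For $h\in\mathcal A$, taking $\varphi=Ph$ in (2) gives
$$\mathcal B=\int(V-P)(\gamma,\nabla f)\,p-\int(\gamma,\nabla P)\,p .$$
By Lemma 10,
$$|\mathcal B|\le C\sqrt{\mathcal J}\,\|s\gamma\|\le\theta\mathcal J+\frac{C_0}\theta\|s\gamma\|^2 .$$
Since $\mathcal J\ge\int\nabla^2U(\nabla f,\nabla f)p$, we obtain
$$\mathcal J+\mathcal B\ge\int\mathfrak R_\theta(\nabla f,\nabla f)\,p\ge\mu\mathcal I .$$
The proof ends as for Theorem 1. ∎

## 5. Examples

**Example 1.** Let $\pi$ be the standard Gaussian in even dimension, and let $\mathbb J$ be a skew-symmetric orthogonal matrix. Take
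$$\gamma(x)=a(|x|)\,\mathbb Jx,\qquad a(r)=\frac{M\sin(r^2)}{\sqrt{1+r^2}} .$$
At $|x|=r$, we have $\lambda_{\min}(\mathfrak R_{\rm AC})=1-\frac12r|a'(r)|$ and $\lambda_{\min}(\mathfrak R)\le1-\frac12r^2|a(r)|$. Both are unbounded below for every $M>0$. Theorem 1 gives strict contraction for $M<1/100$, uniformly in $d$. Corollary 2 gives decay of order $e^{-2t}$ for every $M$.

We next show that a loss of order $M^2$ occurs, for small as well as large $M$.

**Proposition 11.** *Let $\pi$ be the standard Gaussian on $\mathbb R^2$. For every $M>0$ there are a smooth time-independent admissible $\gamma$ with $|\gamma|\le M$, and a density $p_0\neq\pi$, such that*
$$\frac d{dt}\Big|_{t=0}\mathcal I(p_t\|\pi)\ge-2(1-cM^2)\,\mathcal I(p_0\|\pi).$$

*Proof.* Let $\nabla^\perp=(\partial_2,-\partial_1)$. For $\psi,g\in C_c^\infty$, take $\gamma=\pi^{-1}\nabla^\perp\psi$ and $h_0\propto e^{\varepsilon g}$. The operator $L+(\gamma,\nabla)$ has domain $D$ and generates a strongly continuous semigroup. So $h_t$ is continuous in $D$, and Lemma 4(ii) holds at $t=0$. As $\varepsilon\to0$,
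$$\frac{\mathcal J+\mathcal B}{\mathcal I}\to1+q,\qquad q=\frac{\int\big[|\nabla^2g|^2+(Lg+g)(\gamma,\nabla g)\big]\pi}{\int|\nabla g|^2\pi}.$$
It suffices to obtain $q\le-cM^2$. By a cutoff, we may also use polynomials $g$.

For small $M$, fix $\psi_1$ with $|\nabla\psi_1|\le\pi$ and $\beta=\int x_1\psi_1>0$. Take $\psi=M\psi_1$ and $g=x_1-\tau x_1x_2$ with $\tau=M\beta/4$. Then $Lg+g=\tau x_1x_2$, and
$$q=2\tau^2-M\beta\tau+O(M^3)=-\tfrac18\beta^2M^2+O(M^3).$$

For large $M$, fix $g_0\in C_c^\infty$ equal to $x_1+x_2^3$ near the origin. The field $\Delta g_0\nabla g_0$ has nonzero curl. Hence some $\psi_0\in C_c^\infty$ satisfies
$$\int\big[|\nabla^2g_0|^2+\Delta g_0\,(\nabla^\perp\psi_0,\nabla g_0)\big]<0 .$$
Take $g(x)=g_0(\ell x)$ and $\psi(x)=\pi(0)\psi_0(\ell x)$. For large $\ell$, a change of variables gives $|\gamma|\le C\ell$ and $q\le-c\ell^2$. Choose $\ell=M/C$. Intermediate values of $M$ are covered by decreasing $c$. ∎

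Finally, let $\Omega=\mathbb R^2/\mathbb Z^2$ and $\pi=1$. The log-Sobolev constant $\rho$ equals the first nonzero eigenvalue of $-\Delta$ [BGL, §5.7]. Let $\varphi(x_1)$ be the sine wave of period one and amplitude one, so that $-\Delta\varphi=\rho\varphi$. The next result matches both the exponent and the prefactor in Corollary 2.

**Proposition 12.** *Let $p_0=1+\frac12\varphi$. For every $M\ge C$ and every $t\ge2/M$, there is a time-dependent admissible $\gamma$ with $|\gamma|\le M$ such that*
$$\mathcal I(p_t\|\pi)\ge cM^2e^{-2\rho t}.$$

*Proof.* We use a checkerboard cascade in the manner of [Br, De]. A similar comparison with the diffusive flow appears in [CCS].

Let $\sigma=\operatorname{sign}\varphi$, and first ignore diffusion. The shear $Me_1\mathbf 1_{\{\sigma(2nx_2)=-1\}}$, run for time $1/(2nM)$, turns $\sigma(nx_1)$ into $\sigma(nx_1)\sigma(2nx_2)$. The shear $Me_2\mathbf 1_{\{\sigma(nx_1)=-1\}}$, run for time $1/(4nM)$, then turns this into $\sigma(2nx_2)$.

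These patterns and shears are constant on the squares of the grid of mesh $1/(4n)$. The total displacements are multiples of the mesh. With diffusion, each step is represented by an expectation along $d\xi=\gamma(\xi)dt+\sqrt2\,dB$, with $\xi_0=x$. If $x+\sqrt2B$ stays in its grid square during the step, then $\xi$ ends in the same square as the noiseless trajectory. Averaged over $x$, the probability of leaving the square is at most
$$Cn\,\mathbb E\sup_{r\le1/(2nM)}|B_r|\le C\sqrt{n/M}.$$
So each step produces an $L^1$ error of at most $C\sqrt{n/M}$.

Perform these steps for $n=1,2,4,\dots,n_*/2$, exchanging the coordinates after each pair. The total time is $t_*\le2/M$. Let $S$ be the resulting solution operator of (3). By $L^1$ contraction, for some $j\in\{1,2\}$,
$$\|S[\sigma(x_1)]-\sigma(n_*x_j)\|_{L^1}\le C\sqrt{n_*/M}\le\tfrac14,$$
where $n_*\ge cM$ is a suitable power of two.

Since $\|\varphi-\sigma\|_{L^1}\le\frac12$, we get $\int S\varphi\cdot\sigma(n_*x_j)\ge\frac14$. The function $\sigma(n_*x_j)$ has a periodic primitive bounded by $1/(4n_*)$. Hence $\|\nabla S\varphi\|_{L^1}\ge n_*$.

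Take $\gamma=0$ until time $t-t_*$, and then run the cascade. This gives $p_t=1+\frac12e^{-\rho(t-t_*)}S\varphi$, and therefore
$$\mathcal I(p_t\|\pi)\ge\|\nabla p_t\|_{L^1}^2\ge\tfrac14n_*^2e^{-2\rho t}.\qquad∎$$

## Appendix: Approximation arguments

### A.1. Proof of Lemma 4

Let $g$ be smooth, satisfy the Neumann condition, and be constant outside a compact set. Integration by parts gives
$$\int|\nabla g|^4\pi=-\int g\big(|\nabla g|^2Lg+2\nabla^2g(\nabla g,\nabla g)\big)\pi .$$
By (4), $\|\nabla^2g\|_\pi^2\le\|Lg\|_\pi^2+|\kappa|\|\nabla g\|_\pi^2$. Writing $\|\cdot\|_D$ for the graph norm, we obtain
$$\|\nabla g\|_{L^4(\pi)}^2\le C_\kappa\|g\|_\infty\|g\|_D.\tag{17}$$

Every bounded $g\in D$ is a limit in $D$ of such functions, with values in the same interval. To see this, apply $e^{\varepsilon L}$. On $\mathbb R^d$, also interpolate to a constant using cutoffs $\xi(x/n)$. These satisfy $L[\xi(\cdot/n)]\to0$ in $L^2(\pi)$, because $\nabla U\in L^2(\pi)$. Thus (17) holds for all bounded $g\in D$.

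It follows that
$$V=\frac{Lh}h-\frac{|\nabla h|^2}{2h^2}\in L^2(\pi)$$
depends continuously on $h\in D$, as long as $h$ stays between fixed positive constants. So do $\mathcal I$, $\mathcal J$ and $\mathcal B$. After normalizing the approximations, this proves (i).

For (ii), note that $(\gamma,\nabla h)\in L^2_tL^2(\pi)$. Maximal regularity for the self-adjoint operator $L$ gives $h\in L^2_tD\cap W^{1,2}_tL^2(\pi)$ on bounded time intervals. The maximum principle preserves the bounds on $h$. By (17), $u=\sqrt h$ belongs to the same space, with $Lu=\frac12uV$. Therefore $\mathcal I=4\|\nabla u\|_\pi^2$ is absolutely continuous, and
$$\frac d{dt}\mathcal I=-8\int Lu\,\partial_tu\;\pi=-2\int V\,\partial_th\;\pi=-2(\mathcal J+\mathcal B).$$
The entropy identity follows by testing (3) with $\log h$ and using (2). ∎

### A.2. Proposition 5 on the whole space

Let $h\in\mathcal A$, and let $K$ be a ball containing the support of $\nabla h$. Let $\Omega_n$ be the ball of radius $2n$ about the origin, with $n$ large. The proposition is unchanged when $p$ and $\pi$ are multiplied by constants. It therefore holds on $\Omega_n$, with the same $N$ and $\mathcal I$ as on $\mathbb R^d$.

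The admissible fields on $\Omega_n$ form the annihilator of the Lipschitz gradients in $L^1(\Omega_n,\pi;\mathbb R^d)$. By the Hahn–Banach theorem, there are Lipschitz functions $P_n$ with
$$\int_{\Omega_n}|V\nabla h-\nabla P_n|\,\pi\le200N\sqrt{\mathcal I}+\frac1n .$$
Normalize them by $\int_KP_n=0$. They are then bounded in $L^1(K)$, by the Poincaré inequality on $K$.

Let $\tilde P_n$ be the truncation of $P_n$ at $\pm\sqrt n$. Replacing $P_n$ by $\tilde P_n$ increases the last integral by at most $\int_{K\cap\{|P_n|\ge\sqrt n\}}|V\nabla h|\pi$, which tends to zero.

Choose cutoffs $0\le\xi_n\le1$, equal to $1$ on $K$ and supported in $\Omega_n$, with $|\nabla\xi_n|\le1/n$. If $\gamma$ is admissible on $\mathbb R^d$, then (2) gives
$$\mathcal B=\int\xi_n(\gamma,V\nabla h-\nabla\tilde P_n)\,\pi-\int\tilde P_n(\gamma,\nabla\xi_n)\,\pi .$$
The last term is at most $M/\sqrt n$ in absolute value. Let $n\to\infty$. ∎

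## References

[AC] A. Arnold, E. Carlen, A generalized Bakry–Emery condition for non-symmetric diffusions, *EQUADIFF 99*, World Scientific, 2000.

[ACJ] A. Arnold, E. Carlen, Q. Ju, Large-time behavior of non-symmetric Fokker–Planck type equations, *Commun. Stoch. Anal.* 2 (2008).

[BE] D. Bakry, M. Émery, Diffusions hypercontractives, *Séminaire de Probabilités XIX*, 1985.

[BGL] D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[Br] A. Bressan, A lemma and a conjecture on the cost of rearrangements, *Rend. Sem. Mat. Univ. Padova* 110 (2003).

[CCS] M. Colombo, G. Crippa, M. Sorella, Anomalous dissipation and lack of selection in the Obukhov–Corrsin theory of scalar turbulence, *Ann. PDE* 9 (2023).

[CGK] T. Cieślak, M. Gaczkowski, W. Kryński, A functional inequality between Hessians in spaces with non-zero curvature, arXiv:2506.07292.

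[CM] A. Cianchi, V. Maz'ya, Second-order two-sided estimates in nonlinear elliptic problems, *Arch. Ration. Mech. Anal.* 229 (2018).

[CW] S. Chewi, A. Wibisono, Complexity of non-log-concave sampling in Fisher information, arXiv:2605.15859.

[De] N. Depauw, Non unicité des solutions bornées pour un champ de vecteurs BV en dehors d'un hyperplan, *C. R. Math.* 337 (2003).

[EF] I. Ekren, Q. Feng, Langevin versus Kalman–Langevin: Fisher-information decay beyond quadratic targets, arXiv:2612.03644.

[FJ] J. Fontbona, B. Jourdain, A trajectorial interpretation of the dissipations of entropy and Fisher information for stochastic differential equations, arXiv:1107.3300.

[FL1] Q. Feng, W. Li, Entropy dissipation via Information Gamma calculus: Non-reversible stochastic differential equations, arXiv:2011.08058.

[FL2] Q. Feng, W. Li, Hypoelliptic entropy dissipation for stochastic differential equations, arXiv:2102.00544.

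[FZL] Q. Feng, X. Zuo, W. Li, Fisher information dissipation for time inhomogeneous stochastic differential equations, arXiv:2402.01036.

[GM] U. Guarnotta, S. Mosconi, A general notion of uniform ellipticity and the regularity of the stress field for elliptic equations in divergence form, arXiv:2105.12546.

[GST] U. Gianazza, G. Savaré, G. Toscani, The Wasserstein gradient flow of the Fisher information and the quantum drift-diffusion equation, *Arch. Ration. Mech. Anal.* 194 (2009).

[JM] A. Jüngel, D. Matthes, The Derrida–Lebowitz–Speer–Spohn equation: existence, nonuniqueness, and decay rates of the solutions, *SIAM J. Math. Anal.* 39 (2008).

[Le] M. Ledoux, On improved Sobolev embedding theorems, *Math. Res. Lett.* 10 (2003).

[Li] G. M. Lieberman, Boundary regularity for solutions of degenerate elliptic equations, *Nonlinear Anal.* 12 (1988).

[MD] C. Miles, C. Doering, Diffusion-limited mixing by incompressible flows, arXiv:1712.07187.

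[Wi] A. Wibisono, Mixing time of the proximal sampler in relative Fisher information via strong data processing inequality, arXiv:2502.05623.
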